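# Convergence of constraint values in sequential optimality conditions for multiobjective fractional programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential optimality conditions describe a solution $\bar x$ of a cone-constrained convex or fractional program by exact subgradients at points $u_n\to\bar x$. When the constraint mapping $h:X\to Y\cup\{+\infty_Y\}$ is only epi-closed, they do not assert that $h(u_n)\to h(\bar x)$. We determine when this can be required for all data, assuming that $X\ne\{0\}$ and $Y$ are reflexive and that the closed convex ordering cone is not a subspace. Weak convergence can be required exactly when the cone is normal. Norm convergence can be required exactly when the cone has a bounded base, or is normal and $\dim X<\infty$. If $\dim X=\infty$ and $Y=L^q(\mu)$ has its usual order, with $1<q<\infty$ and $\mu$ $\sigma$-finite, convergence in measure can be required exactly when, outside a set of finite measure, $\mu$ consists of atoms with masses bounded away from zero. An example concludes the paper.

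*AMS Subject Classification:* 90C32, 90C46, 46B40

*Keywords:* Multiobjective fractional programming; Sequential optimality conditions; Epi-closed mapping; Normal cone; Bounded base

## 1. Introduction

We are concerned with the problem

$$(\mathrm P)\qquad \inf_{\substack{x\in C\\ h(x)\in -Y_+}}\left\{\frac{f_1(x)}{g_1(x)},\dots,\frac{f_p(x)}{g_p(x)}\right\}.$$

Here $X$ and $Y$ are reflexive Banach spaces, $C\subset X$ is closed and convex, and $Y_+\subset Y$ is a closed convex cone. The mapping $h:X\to Y\cup\{+\infty_Y\}$ is proper, $Y_+$-convex and $Y_+$-epi-closed. The functions $f_i,-g_i:X\to\mathbb R$ are convex and continuous, with $f_i\ge0$ and $g_i>0$ on the feasible set. A feasible point is *efficient* if no feasible point lowers one ratio without raising another.

Sequential subdifferential calculus characterizes solutions without a constraint qualification (see [3, 4, 10, 14]). Moustaid, Laghdir, Dali and Rikouane [9] appl it to (P). Their conditions use subgradients of scalarizations of $h$ at points $u_n\to\bar x$. As in Thibault's rule [14], however, what converges to $h(\bar x)$ is an auxiliary sequence $v_n\ge h(u_n)$, and no convergence of $h(u_n)$ is asserted. The auxiliary sequence is superfluous when $h$ is continuous, a case treated separately in [4]. Continuity is available in the interior of the domain when the cone is normal [1]. We know of no earlier result showing that the sequence is ever needed.

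We ask whether the points $u_n$ can be chosen so that the constraint values themselves converge. For $X\neq\{0\}$ and $Y_+$ not a subspace, we obtain necessary and sufficient conditions for this to be possible for all data.

- *Weak convergence:* $Y_+$ is normal.
- *Norm convergence:* $Y_+$ has a bounded base, or $Y_+$ is normal and $\dim X<\infty$.
- *Convergence in measure*, for $\dim X=\infty$ and the usual cone of $L^q(\mu)$, with $1<q<\infty$ and $\mu$ $\sigma$-finite: outside a set of finite measure, $\mu$ consists of atoms with masses bounded away from zero.

The last statement separates three classical spaces. In $L^q(0,1)$, the sequences of [9] always give convergence in measure. In $\ell_q$ they need not, but a better choice exists, which we obtain from the Knaster–Kuratowski–Mazurkiewicz and Ramsey theorems. In $L^q(\mathbb R)$ there are problems for which no choice works.

Bounded bases play a comparable role in density theorems of Arrow–Barankin–Blackwell type [5], which can fail for the positive cone of $\ell_2$ [6]. Those results concern strictly positive support functionals, whereas our counterexamples exclude all nonnegative multipliers. Our use of thin compact convex sets is in the spirit of [2].

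Section 2 fixes notation and collects known tools. Section 3 treats weak and norm convergence, and Section 4 treats convergence in measure. Section 5 derives the corresponding efficiency conditions for (P) and ends with an example.

## 2. Preliminaries

Throughout, $X\ne\{0\}$ and $Y$ are real reflexive Banach spaces, and $Y_+$ is a closed convex cone that is not a linear subspace. We write $y\le y'$ for $y'-y\in Y_+$, and $Y_+^*$ for the positive polar cone. By separation, we may fix
$$y_0\in Y_+,\qquad y_0^*\in Y_+^*,\qquad \langle y_0^*,y_0\rangle=1.$$
Norm and weak convergence are denoted by $\to$ and $\rightharpoonup$. We write $\delta_A$ for the indicator function of a convex set $A$, and $N(a,A)$ for its cone of normals at $a$. On $X\times Y$ we use the norm $(\|x\|^2+\|y\|^2)^{1/2}$.

A mapping $h$ is proper, $Y_+$-convex and $Y_+$-epi-closed when
$$E:=\operatorname{epi}h=\{(x,y)\in X\times Y:\ h(x)\le y\}$$
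is nonempty, convex and closed. Every scalarization $w^*\circ h$, including $0\circ h$, equals $+\infty$ outside $\operatorname{dom}h$. By [9, Lemmas 2.1 and 3.1],
$$(u^*,-w^*)\in N((u,v),E)\ \Longrightarrow\ w^*\in Y_+^*,\quad \langle w^*,v-h(u)\rangle=0,\quad u^*\in\partial(w^*\circ h)(u).\tag{1}$$

The cone $Y_+$ is *normal* if there is $\Lambda$ such that $0\le y\le y'$ implies $\|y\|\le\Lambda\|y'\|$. It has a *bounded base* if some $\phi\in Y^*$ satisfies $\langle\phi,y\rangle\ge\|y\|$ on $Y_+$ (see [7]). A cone with a bounded base is normal, and a normal cone is pointed. The following fact is known (see [5]).

**Lemma 2.1.** *If $Y_+$ is pointed and has no bounded base, it contains a weakly null sequence of unit vectors.*

*Proof.* Let $S$ be the set of unit vectors of $Y_+$. By separation, $0$ belongs to the weakly compact set $\overline{\operatorname{conv}}\,S$, and it is an extreme point because $Y_+$ is pointed. Milman's theorem puts $0$ in the weak closure of $S$. By the Eberlein–Šmulian theorem, it is the weak limit of a sequence in $S$. □

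By *data* we mean proper convex lower semicontinuous functions $f_1,\dots,f_m$ on $X$ and $g$ on $Y$, with $g$ nondecreasing, a proper $Y_+$-convex epi-closed mapping $h$, and a point $\bar x$ at which $\sum_i f_i+g\circ h$ is finite.

**Definition 2.2.** A *certificate* for $x^*\in X^*$ consists of sequences
$$x_{i,n}^*\in\partial f_i(x_{i,n}),\quad y_n^*\in\partial g(y_n),\quad w_n^*\in Y_+^*,\quad u_n^*\in\partial(w_n^*\circ h)(u_n)$$
such that
$$\begin{cases}
x_{i,n}\to\bar x,\quad u_n\to\bar x,\quad y_n\to h(\bar x),\\
\sum_i x_{i,n}^*+u_n^*\to x^*,\quad y_n^*-w_n^*\to0,\\
f_i(x_{i,n})-\langle x_{i,n}^*,x_{i,n}-\bar x\rangle\to f_i(\bar x),\\
g(y_n)-\langle y_n^*,y_n-h(\bar x)\rangle\to g(h(\bar x)),\\
\varepsilon_n:=\langle u_n^*,u_n-\bar x\rangle-\langle w_n^*,h(u_n)-h(\bar x)\rangle\to0.
\end{cases}\tag{2}$$
It is *lifted* if there are $v_n\ge h(u_n)$ with $v_n\to h(\bar x)$ and $\langle w_n^*,v_n-h(u_n)\rangle=0$.

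**Theorem 2.3** ([9, Theorem 3.2]; see also [14])**.** *One has $x^*\in\partial(\sum_i f_i+g\circ h)(\bar x)$ if and only if $x^*$ has a lifted certificate.*

**Remark 2.4.** Any certificate, lifted or not, proves that $x^*$ is a subgradient. Indeed, for $x\in\operatorname{dom}h$ the subgradient inequalities and (2) give
$$\begin{aligned}
f_i(x)&\ge f_i(\bar x)+\langle x_{i,n}^*,x-\bar x\rangle+o(1),\\
g(h(x))&\ge g(h(\bar x))+\langle y_n^*,h(x)-h(\bar x)\rangle+o(1),\\
\langle w_n^*,h(x)-h(\bar x)\rangle&\ge\langle u_n^*,x-\bar x\rangle-\varepsilon_n,
\end{aligned}$$
and it remains to add these and pass to the limit. A certificate with $h(u_n)\to h(\bar x)$ is lifted, with $v_n=h(u_n)$.

We shall use the following form of the Brøndsted–Rockafellar theorem, and the Robinson–Ursescu theorem.

**Theorem 2.5** ([14]; [9, Theorem 2.2])**.** *Let $A$ be a closed convex subset of a Banach space, $a\in A$ and $\varepsilon>0$. If $\langle a^*,z-a\rangle\le\varepsilon$ for all $z\in A$, there are $b\in A$ and $b^*\in N(b,A)$ with*
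$$\|b-a\|\le\sqrt\varepsilon,\qquad\|b^*-a^*\|\le\sqrt\varepsilon,\qquad|\langle b^*,b-a\rangle|\le2\varepsilon.$$

**Theorem 2.6** ([12, 15])**.** *Let $X_0$ be a Banach space, $A\subset X_0\times Y$ a closed convex set and $(a,b)\in A$. If $a$ is interior to the projection of $A$ on $X_0$, it is interior to the projection of $\{(x,y)\in A:\|y-b\|\le1\}$.*

For a finite set $F\subset\mathbb N$, let $\Delta_F$ be the simplex of probability vectors supported in $F$. We need two further classical results.

- *The KKM theorem* [8]. If closed sets $B_j$, $j\in F$, cover $\Delta_F$, and $\theta_j>0$ for all $\theta\in B_j$, then the sets $B_j$ have a common point.
- *Ramsey's theorem* [11]. If the $n$-element subsets of an infinite set are given finitely many colours, some infinite subset has all its $n$-element subsets of one colour.

## 3. Sequential subdifferential calculus with weak or norm convergence

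We begin with the cases in which every lifted certificate has the desired property. Relative interiors are taken in the closed affine hull.

**Proposition 3.1.** *Let $h$ be proper, $Y_+$-convex and epi-closed, and let $\bar x\in\operatorname{dom}h$. Suppose that $(u_n,v_n)\in E$ and $(u_n,v_n)\to(\bar x,h(\bar x))$.*

*i) If $Y_+$ is normal, then $h(u_n)\rightharpoonup h(\bar x)$.*

*ii) If $Y_+$ has a bounded base, then $h(u_n)\to h(\bar x)$.*

*iii) If $Y_+$ is normal and $\operatorname{dom}h$ has nonempty relative interior, then $h(u_n)\to h(\bar x)$.*

*Proof.* Translate so that $\bar x=0$ and $h(0)=0$. Put $d_n=v_n-h(u_n)\in Y_+$.

i) Suppose that $(d_n)$ is unbounded. Passing to a subsequence, assume $\|d_n\|\ge4^n$, and put $(u,v)=\sum_{n\ge1}2^{-n}(u_n,v_n)$. Replace the $k$-th point of this convex series by $(u_k,h(u_k))$. Since $E$ is closed and convex, we get $(u,v-2^{-k}d_k)\in E$. Hence
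$$0\le2^{-k}d_k\le v-h(u)\qquad\text{for all }k,$$
which contradicts normality. So $(d_n)$ is bounded.

If a subsequence converges weakly to $d$, then $d\in Y_+$. Moreover $(0,-d)\in E$, since $(u_n,v_n-d_n)\in E$ and $E$ is weakly closed. Thus $-d\in Y_+$, and $d=0$. By reflexivity, $d_n\rightharpoonup0$.

ii) By i), $\|d_n\|\le\langle\phi,d_n\rangle\to0$.

iii) The closed affine hull $X_0$ of $\operatorname{dom}h$ is a subspace. Let $a$ be interior to $\operatorname{dom}h$ in $X_0$. We first prove that $h(ta)\to0$ as $t\downarrow0$, by the classical Dini argument for normal cones [13]. Put
$$\Phi(t)=\frac{t\,h(a)-h(ta)}{1-t},\qquad0<t<1.$$
Convexity gives $0\le\Phi(s)\le\Phi(t)$ for $s<t$. By i), applied to $(a/k,h(a)/k)\in E$, we have $\Phi(1/k)\rightharpoonup0$. Given $\varepsilon>0$, Mazur's theorem provides a finite convex combination of the $\Phi(1/k)$ of norm less than $\varepsilon$. It dominates $\Phi(s)$ for all small $s$, so $\|\Phi(s)\|\le\Lambda\varepsilon$ for these $s$. Hence $h(ta)\to0$.

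Now fix $t\in(0,1)$ and put $a_n=a-\frac{1-t}{t}u_n$. Then $a_n\to a$ in $X_0$. By Theorem 2.6, for large $n$ there is $b_n\ge h(a_n)$ with $\|b_n\|\le\|h(a)\|+1$. Since $ta=(1-t)u_n+ta_n$, convexity yields
$$0\le(1-t)d_n\le(1-t)v_n+tb_n-h(ta).$$
Therefore
$$(1-t)\limsup_n\|d_n\|\le\Lambda\big(t\|h(a)\|+t+\|h(ta)\|\big).$$
Letting $t\downarrow0$ completes the proof. □

For the converse statements we use the following terms. A *test pair* $(h,x^*)$ consists of a proper $Y_+$-convex epi-closed mapping with $h(0)=0$ and a functional $x^*\in N(0,h^{-1}(-Y_+))$. A sequence $u_n\to0$ is *critical* for the pair if there are
$$w_n^*\in Y_+^*,\qquad u_n^*\in\partial(w_n^*\circ h)(u_n),\qquad u_n^*\to x^*.$$
Take the data $m=1$, $f_1=0$, $g=\delta_{-Y_+}$ and $\bar x=0$. Then $x^*\in\partial(g\circ h)(0)$, and the sequence $(u_n)$ of every certificate for $x^*$ is critical.

**Proposition 3.2.** *If $Y_+$ is not normal, there is a test pair with $\operatorname{dom}h=X$ such that $\|h(u_n)\|\to\infty$ along every critical sequence.*

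*Proof.* Since $Y_+$ is not normal, there are $a_k\in Y$ and $b_k\in Y_+$ with
$$-b_k\le a_k\le b_k,\qquad\|a_k\|=1,\qquad\|b_k\|\le16^{-k}\qquad(k\ge1).$$
Changing signs successively, we may assume that some norm-one functional equal to $1$ at $a_k$ is nonnegative at $a_{k+1}$. For $\alpha,\beta\ge0$, the norm of $\alpha a_k+\beta a_{k+1}$ is then at least $\alpha$ and at least $\beta-\alpha$. Hence
$$\|\alpha a_k+\beta a_{k+1}\|\ge(\alpha+\beta)/3.\tag{3}$$

Choose a nonnegative $\rho\in C^2(\mathbb R)$ that vanishes outside $(1/2,2)$ and is at least $1$ on $[2/3,4/3]$. Put
$$M=\max|\rho''|,\qquad b=\frac M2\sum_{k\ge1}8^kb_k,\qquad h_0(t)=\sum_{k\ge1}2^k\rho(2^kt)\,a_k+t_+^2(b+y_0).$$
For $t\in[2^{-k-1},2^{-k}]$, only the terms $k$ and $k+1$ of the last sum can be nonzero, and $\rho(2^kt)+\rho(2^{k+1}t)\ge1$. By (3), $\|h_0(t)\|\to\infty$ as $t\downarrow0$.

For $w^*\in Y_+^*$ we have $\langle w^*,h_0(t)\rangle=\sum_k\chi_k(t)+t_+^2\langle w^*,y_0\rangle$, where
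$$\chi_k(t)=2^k\rho(2^kt)\langle w^*,a_k\rangle+\tfrac M2\,8^kt_+^2\langle w^*,b_k\rangle.$$
Each $\chi_k$ is $C^1$, vanishes for $t\le0$, and satisfies $0\le\chi_k''\le2M8^k\langle w^*,b_k\rangle$ for $t>0$. Thus $w^*\circ h_0$ is finite and convex, hence continuous, and
$$t_+^2\langle w^*,y_0\rangle\le\langle w^*,h_0(t)\rangle\le t_+^2\langle w^*,2b+y_0\rangle.\tag{4}$$
By the bipolar theorem, $h_0$ is $Y_+$-convex and epi-closed.

Choose $x^*$ and $x_0$ with $\langle x^*,x_0\rangle=1$, and put $h=h_0\circ x^*$. By (4) with $w^*=y_0^*$, we have $h^{-1}(-Y_+)=\{x:\langle x^*,x\rangle\le0\}$. So $(h,x^*)$ is a test pair.

Suppose that $\langle x^*,u\rangle\le0$ and $u^*\in\partial(w^*\circ h)(u)$. Testing at $u+tx_0$ with $t\downarrow0$ and using (4) gives $\langle u^*,x_0\rangle\le0$. A critical sequence therefore has $\langle x^*,u_n\rangle>0$ for large $n$. These numbers tend to zero, so $\|h(u_n)\|\to\infty$. □

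When $\dim X=\infty$, we fix a biorthogonal system $(x_j,x_j^*)_{j\ge0}$ in $X\times X^*$ with $\|x_j\|=1$.

**Proposition 3.3.** *Suppose that $\dim X=\infty$ and that $Y_+$ is pointed and has no bounded base. There is a test pair with compact $\operatorname{dom}h$ such that $\|h(u_n)\|\to1$ along every critical sequence.*

*Proof.* Let $(e_k)\subset Y_+$ be given by Lemma 2.1, and let $Z$ be its closed linear span. Choose functionals $z_j^*\in Z^*$, $j\geq1$, of norm at most one that separate the points of $Z$. Define
$$Jz=\sum_{j\ge1}2^{-j}\langle z_j^*,z\rangle x_j,\qquad\pi(z)=\|Jz\|+|\langle y_0^*,z\rangle|.$$
The operator $J:Z\to X$ is compact and injective, and $x_0^*\circ J=0$. The norm $\pi$ is weakly continuous on bounded sets, so $\pi(e_k)\to0$. Apply the uniform boundedness principle to the vectors $e_k/\pi(e_k)$. After passing to a subsequence of these vectors, we obtain $\psi\in Z^*$ with
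$$\psi(e_k)>0,\qquad\pi(e_k)/\psi(e_k)\to0.\tag{5}$$

The set $Q=\{(s,z)\in\mathbb R\times Z:\|z\|\le1,\ \psi(z)\le s\le1\}$ is convex and weakly compact. The injective linear map $(s,z)\mapsto sx_0+Jz$ is a weak-to-norm homeomorphism of $Q$ onto a compact convex set $D$. Put
$$h(sx_0+Jz)=z+\pi(z)y_0\qquad((s,z)\in Q),$$
and $h=+\infty_Y$ outside $D$. This mapping is $Y_+$-convex. It is norm-to-weak continuous on $D$, and hence epi-closed.

If $h(sx_0+Jz)\le0$, applying $y_0^*$ gives $\|Jz\|\le0$. Then $z=0$ and $s\ge0$. So $(h,-x_0^*)$ is a test pair.

Let $u=sx_0+Jz\in D$ with $t:=1-\|z\|>0$, and let $u^*\in\partial(w^*\circ h)(u)$ with $w^*\in Y_+^*$. The point $u'=u-t(\psi(e_k)x_0+Je_k)$ belongs to $D$. Since $e_k\ge0$, it satisfies $h(u')\le h(u)+t\pi(e_k)y_0$. The subgradient inequality at $u'$ gives
$$-\psi(e_k)\langle u^*,x_0\rangle\le\pi(e_k)\big(\|u^*\|+\langle w^*,y_0\rangle\big).$$
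By (5), $\langle u^*,x_0\rangle\ge0$.

Along a critical sequence $u_n=s_nx_0+Jz_n$ we have $\langle u_n^*,x_0\rangle\to-1$. Hence $\|z_n\|=1$ for large $n$. Since $u_n\to0$, we also have $z_n\rightharpoonup0$ and $\pi(z_n)\to0$. Thus $\|h(u_n)\|\to1$. □

We say that a mode of convergence is *attainable* for $(X,Y_+)$ if, for all data, every $x^*\in\partial(\sum_i f_i+g\circ h)(\bar x)$ has a certificate along which $h(u_n)$ converges to $h(\bar x)$ in that mode.

**Theorem 3.4.** *Let $X\ne\{0\}$ and $Y$ be reflexive, and let $Y_+$ be a closed convex cone that is not a subspace.*

*i) Weak convergence is attainable if and only if $Y_+$ is normal.*

*ii) Norm convergence is attainable if and only if $Y_+$ has a bounded base, or $Y_+$ is normal and $\dim X<\infty$.*

*When either mode is attainable, it holds along every lifted certificate.*

*Proof.* (⟸) Apply Theorem 2.3 and Proposition 3.1, recalling that a nonempty convex set in finite dimensions has nonempty relative interior. This also proves the last assertion.

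(⟹) If $Y_+$ is not normal, Proposition 3.2 excludes both modes. If it is normal without a bounded base and $\dim X=\infty$, Proposition 3.3 excludes norm convergence. □

**Remark 3.5.** All three types of cone occur in applications. Pointed closed cones in finite dimensions and Lorentz cones in Hilbert spaces have bounded bases. The positive cone of an infinite-dimensional $L^q$, $1<q<\infty$, is normal without a bounded base. The cone of nonnegative functions in $H^1(0,1)$ is not normal.

## 4. Sequential subdifferential calculus with convergence in measure

Let $(T,\mu)$ be a nonzero $\sigma$-finite measure space, let $1<q<\infty$, and give $Y=L^q(\mu)$ its usual order. Convergence of $y_n$ to $y$ in measure means that $\mu\{|y_n-y|>\varepsilon\}\to0$ for every $\varepsilon>0$. In $\ell_q$ this is uniform convergence. Consider the condition

$$(\mathrm A)\qquad\begin{cases}T\text{ is the disjoint union of }T_0\text{ and }T_1,\text{ where }\mu(T_0)<\infty\text{ and}\\ T_1\text{ is a union of atoms with masses bounded away from zero.}\end{cases}$$

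We cannot penalize a large negative coordinate of $h(u_n)-h(\bar x)$, since that would require a negative multiplier. Instead, we move to a point of the epigraph so low that no room is left for such a coordinate. The next lemma supplies that point. In this section $(e_k)$ is the unit vector basis and $\vee$ is the coordinatewise maximum.

**Lemma 4.1.** *Let $\kappa:\ell_q^+\to\mathbb R_+$ be convex with $\kappa(0)=0$, and suppose that $\kappa(d_j)\to0$ implies $d_j\rightharpoonup0$. For every $c>0$ there are $\eta>0$ and a sequence $(d_j)\subset\ell_q^+$ such that*
$$\kappa(d_j)\to0,\qquad\kappa(d_j\vee ce_k)\ge\eta\quad\text{for all }j,k.$$

*Proof.* Suppose that the assertion fails for some $c$, and put $\omega(d)=\inf_k\kappa(d\vee ce_k)$. Then
$$\kappa(d_j)\to0\ \Longrightarrow\ \omega(d_j)\to0.\tag{6}$$
By the hypothesis on $\kappa$, there are $\delta,R>0$ such that $\kappa(d)\le\delta$ implies $\|d\|\le R$. Fix an integer $n\ge2$ with $n>(6R/c)^q$.

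Let $\Sigma_i$ be the union of the simplices $\Delta_F$ with $|F|=n$ and $\min F\ge i$, each with the $\ell_1$ metric. Call a map $M:\Sigma_i\to\ell_q^+$ *null* if:

- $\kappa\circ M\le\delta$;
- $\sup_{\Sigma_l}\kappa\circ M\to0$ as $l\to\infty$;
- its restrictions to the simplices $\Delta_F$ have a common Lipschitz constant.

*Step 1. Given a null map $M$ and $0<\varepsilon\le c/6$, there is a null map $M'=M+\gamma+r$, on a possibly smaller $\Sigma_{i'}$, such that $\gamma\ge0$, $\|r\|\le\varepsilon$ and*
$$\|M(\theta)\|_\infty\le c/2\ \Longrightarrow\ \|\gamma(\theta)\|\ge c/(3n).\tag{7}$$

Subdivide all the simplices barycentrically the same number of times, so that $M$ oscillates by at most $\varepsilon$ on each cell. These subdivisions agree on common faces. For each vertex $\xi$, choose $k(\xi)$ so that $M'(\xi):=M(\xi)\vee ce_{k(\xi)}$ satisfies
$$\kappa(M'(\xi))\le\omega(M(\xi))+1/\min\operatorname{supp}\xi.$$
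By (6), the right side tends to zero uniformly as $\min\operatorname{supp}\xi\to\infty$. In particular, it is at most $\delta$ on some $\Sigma_{i'}$.

Extend $M'$ affinely to each cell in $\Sigma_{i'}$. If $\theta=\sum_\xi\alpha_\xi\xi$ in barycentric coordinates, the vertices with $\alpha_\xi>0$ have supports contained in that of $\theta$. Convexity of $\kappa$ therefore gives the first two properties of a null map. The third holds because the subdivisions are congruent and the vertex values are bounded by $R$. Put
$$r(\theta)=\sum_\xi\alpha_\xi M(\xi)-M(\theta),\qquad\gamma(\theta)=\sum_\xi\alpha_\xi\big(c-M(\xi)_{k(\xi)}\big)_+e_{k(\xi)}.$$
Then $M'=M+\gamma+r$ and $\|r\|\le\varepsilon$. If $\|M(\theta)\|_\infty\le c/2$, each positive part in $\gamma(\theta)$ is at least $c/3$. Some $\alpha_\xi$ is at least $1/n$, which proves (7).

*Step 2. There is a null map $M$ with $\|M(\theta)\|_\infty>c/6$ for all $\theta$.*

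Choose an integer $L$ with $L(c/(3n))^q>(R+c)^q$. Starting from $M_0=0$, apply Step 1 $L$ times with $\varepsilon=c/(6L)$. On a common $\Sigma_i$ we obtain maps $M_j$ and increasing sums $\Gamma_j=\gamma_1+\dots+\gamma_j$ with $\|M_j-\Gamma_j\|\le c/6$.

Fix $\theta$. If $\|M_j(\theta)\|_\infty\le c/2$ for all $j<L$, then (7) and positivity give
$$\|\Gamma_L(\theta)\|^q\ge\sum_{j=1}^L\|\gamma_j(\theta)\|^q>(R+c)^q.$$
This contradicts $\|M_L(\theta)\|\le R$. So some $M_j(\theta)$ has a coordinate greater than $c/2$. That coordinate exceeds $c/3$ in $\Gamma_j(\theta)$ and in $\Gamma_L(\theta)$, and hence exceeds $c/6$ in $M_L(\theta)$. Take $M=M_L$.

*Step 3. An application of the KKM theorem.*

For $G\subset\{i,i+1,\dots\}$ with $1\le|G|\le n$, put
$$S(G)=\{k:\ M(\theta)_k\ge c/6\text{ for some }\theta\in\Delta_G\}.$$
The cardinalities $|S(G)|$ have a common bound $K$. Indeed, by the common Lipschitz constant, the sets $M(\Delta_G)$ contain $c/12$-nets of uniformly bounded size. Each point of such a net has at most $(12R/c)^q$ coordinates of size at least $c/12$. Moreover, since $M$ is null, the hypothesis on $\kappa$ gives
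$$\min S(G)\to\infty\quad\text{as }\min G\to\infty.\tag{8}$$

We claim that every $n$-element set $F$ with $\min F\ge i$ satisfies
$$\bigcap_{j\in F}S(F\setminus\{j\})\ne\emptyset.\tag{9}$$
Otherwise, assign to each $k\in S(F)$ an index $\tau(k)\in F$ with $k\notin S(F\setminus\{\tau(k)\})$. Consider the closed sets
$$B_j=\{\theta\in\Delta_F:\ M(\theta)_k\ge c/6\text{ for some }k\in S(F)\text{ with }\tau(k)=j\}.$$
They cover $\Delta_F$ by Step 2, and $\theta_j>0$ on $B_j$. By the KKM theorem they have a common point $\theta$. Then $M(\theta)$ has $n$ distinct coordinates of size at least $c/6$, which contradicts the choice of $n$. This proves (9).

*Step 4. An application of Ramsey's theorem.*

For $F=\{j_1<\dots<j_n\}$, choose $s(F)$ in the intersection (9). Colour $F$ by the list of the ranks of $s(F)$ in the ordered sets $S(F\setminus\{j_l\})$, $l=1,\dots,n$. There are at most $K^n$ colours, so there is an infinite set $H$ whose $n$-element subsets all have one colour.

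For $F\subset H$ and each $l$, the value $s(F)$ is then determined by $l$ and $F\setminus\{j_l\}$. So $s(F)$ does not change when the $l$-th element of $F$ is replaced, within $H$, by another element in the same position.

Let $F,F'\subset H$ be $n$-element sets with $\max F<\min F'$. We can pass from $F$ to $F'$ by replacing the $n$-th element, then the $(n-1)$-th, and so on. Hence $s(F')=s(F)$. Since $s(F')\in S(F')$ and $\min F'$ can be arbitrarily large, this contradicts (8). □

**Proposition 4.2.** *If (A) holds, then for all data every $x^*\in\partial(\sum_i f_i+g\circ h)(\bar x)$ has a certificate along which $h(u_n)$ converges to $h(\bar x)$ both weakly and in measure.*

*Proof.* Translate so that $\bar x=0$ and $h(0)=0$. We first note that
$$u_n\to0,\ \ h(u_n)\le v_n\to0\quad\Longrightarrow\quad h(u_n)\rightharpoonup0,\ \ \int_{T_0}|h(u_n)|\,d\mu\to0.\tag{10}$$
Indeed, $v_n-h(u_n)$ is nonnegative and weakly null by Proposition 3.1, and we may pair it with $1_{T_0}$. If $\mu(T)<\infty$, take $T_0=T$ and use a lifted certificate.

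Otherwise $T_1$ consists of infinitely many atoms. Identify $L^q(T_1)\subset Y$ with $\ell_q$ by means of the normalized indicator functions of these atoms. Define
$$\kappa(d)=\operatorname{dist}((0,-d),E)\qquad(d\in\ell_q^+).$$
This function is convex and vanishes at $0$. If $\kappa(d_j)\to0$, there are points
$$a_j=(a_j',-d_j+r_j)\in E\quad\text{with}\quad(a_j',r_j)\to0.\tag{11}$$
Then $0\le d_j\le r_j-h(a_j')$, so (10) gives $d_j\rightharpoonup0$. Thus Lemma 4.1 applies.

Start with any certificate for $x^*$, and put $a_n^*=(u_n^*,-w_n^*)$. The supremum of $a_n^*$ on $E$ is the number $\varepsilon_n\ge0$ in (2). Fix $c>0$, take $\eta$ and $(d_j)$ from Lemma 4.1, and choose $a_j$ as in (11). Since $a_j\rightharpoonup0$, there are indices $j_n\ge n$ with $|\langle a_n^*,a_{j_n}\rangle|\le1/n$.

Apply Theorem 2.5 to $a_n^*$ at $a_{j_n}$, with $\varepsilon=\varepsilon_n+1/n$. It gives $b_n=(\tilde u_n,\tilde v_n)\in E$ and $b_n^*=(\tilde u_n^*,-\tilde w_n^*)\in N(b_n,E)$ such that
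$$\tilde u_n\to0,\qquad\rho_n:=\tilde v_n+d_{j_n}\to0,\qquad b_n^*-a_n^*\to0.$$
Since $(a_j)$ is bounded, we also have
$$\langle b_n^*,b_n\rangle=\langle b_n^*,b_n-a_{j_n}\rangle+\langle b_n^*-a_n^*,a_{j_n}\rangle+\langle a_n^*,a_{j_n}\rangle\to0.$$
By (1), replacing $(u_n,u_n^*,w_n^*)$ with $(\tilde u_n,\tilde u_n^*,\tilde w_n^*)$ gives another certificate for $x^*$. It satisfies
$$h(\tilde u_n)\le-d_{j_n}+|\rho_n|\le|\rho_n|.$$

Suppose that the $k$-th $\ell_q$-coordinate of $h(\tilde u_n)$ is at most $-c$. Then $h(\tilde u_n)\le-(d_{j_n}\vee ce_k)+|\rho_n|$, and so
$$\eta\le\kappa(d_{j_n}\vee ce_k)\le\|(\tilde u_n,\rho_n)\|.$$
This is impossible for large $n$. Hence, for large $n$, all $\ell_q$-coordinates of $h(\tilde u_n)$ lie in $[-c,c]$.

Carry out this construction for each $c=1/l$. From the $l$-th construction select one index $n_l>n_{l-1}$ at which the coordinate bound holds and
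$$\|\tilde u_{n_l}\|+\|\rho_{n_l}\|+\|b_{n_l}^*-a_{n_l}^*\|+|\langle b_{n_l}^*,b_{n_l}\rangle|\le1/l.$$
The selected terms form a certificate. By (10), its constraint values tend to zero weakly, and in measure on $T_0$. They tend to zero uniformly on $T_1$, because the masses of the atoms are bounded below. □

**Proposition 4.3.** *If (A) fails and $\dim X=\infty$, there is a test pair such that, along every critical sequence, $\mu\{|h(u_n)|\ge1\}\ge1/2$ for all large $n$.*

*Proof.* For each $\varepsilon>0$, the complement of the atoms of mass greater than $\varepsilon$ has infinite measure. Each of its measurable subsets is a countable disjoint union of sets of measure at most $\varepsilon$. We can therefore choose, successively, disjoint sets $A_0,A_1,\dots$ with $1\le\mu(A_k)<\infty$, each a finite disjoint union of sets $A_{k,i}$ with $0<\mu(A_{k,i})\le2^{-k-1}$.

On $A_{k,i}$ put $\tau=\sum_{l\le i}\mu(A_{k,l})$. For $d=(d_k)_{k\ge1}\in\ell_1^+$ with $\|d\|_1\le1$, define
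$$\Psi(d)=\sum_{k\ge1}\min\{1,d_k/\tau\}\,1_{A_k}.$$
The mapping $\Psi$ is concave and nondecreasing. Comparing right-endpoint sums with integrals gives
$$\|\Psi(d)\|_q^q\le\sum_k\int_0^\infty\min\{1,d_k/t\}^q\,dt=\frac q{q-1}\|d\|_1.\tag{12}$$
Also $\mu(A_k\cap\{\tau\le d_k\})\ge d_k-2^{-k-1}$, so
$$\mu\{\Psi(d)=1\}\ge\|d\|_1-1/2.\tag{13}$$

Put $Jd=\sum_{k\ge1}4^{-k}d_kx_k$ and
$$Q=\Big\{(s,d):\ d\ge0,\ \|d\|_1\le1,\ -\sum_k2^{-k}d_k\le s\le1\Big\}.$$
The set $Q$ is compact for coordinatewise convergence, and $(s,d)\mapsto sx_0+Jd$ maps it homeomorphically onto a compact convex set $D\subset X$. Define
$$h(sx_0+Jd)=\|Jd\|\,1_{A_0}-\Psi(d)\qquad((s,d)\in Q),$$
and $h=+\infty_Y$ outside $D$. This mapping is convex. Coordinatewise convergence of $d$ gives pointwise convergence of $\Psi(d)$, and hence weak convergence by (12). So $h$ is epi-closed. The inequality $h\le0$ forces $d=0$ and $s\ge0$. Thus $(h,-x_0^*)$ is a test pair.

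Let $u=sx_0+Jd\in D$ with $t:=1-\|d\|_1>0$. The point $u'=u+t(4^{-k}x_k-2^{-k}x_0)$ belongs to $D$, and $h(u')\le h(u)+t4^{-k}1_{A_0}$. Hence, for $w^*\in Y_+^*$, every $u^*\in\partial(w^*\circ h)(u)$ satisfies
$$-\langle u^*,x_0\rangle\le2^{-k}\big(\|u^*\|+\langle w^*,1_{A_0}\rangle\big)\qquad\text{for all }k.$$
Therefore $\langle u^*,x_0\rangle\ge0$. All late terms of a critical sequence must thus have $\|d\|_1=1$, and (13) applies. □

Propositions 4.2 and 4.3 together give the following result.

**Theorem 4.4.** *Let $X$ be an infinite-dimensional reflexive space, let $\mu\neq0$ be $\sigma$-finite, and let $Y=L^q(\mu)$, $1<q<\infty$, have its usual order. Convergence in measure is attainable if and only if (A) holds.*

**Remark 4.5.** For $Y=\ell_q$, Proposition 4.2 and interpolation show that convergence in $\ell_r$ is attainable for every $r\in(q,\infty]$. If $\dim X=\infty$, Theorem 3.4 excludes $r=q$. We do not claim that the certificates of Proposition 4.2 are lifted. By Remark 2.4, they still characterize subgradients.

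## 5. Sequential efficiency conditions with convergent constraint values

Let $\bar x$ be feasible for (P), under the assumptions of Section 1. Put
$$\nu_i=f_i(\bar x)/g_i(\bar x),\qquad\varphi_i=f_i-\nu_ig_i.$$
Each $\varphi_i$ is convex and continuous and vanishes at $\bar x$. Since the denominators are positive, $\bar x$ is efficient exactly when every feasible $x$ with $\varphi_i(x)\le0$ for all $i$ satisfies $\sum_i\varphi_i(x)\ge0$ [9, Lemma 4.1].

**Theorem 5.1.** *The point $\bar x$ is efficient if and only if there are $u_n\in\operatorname{dom}h$, $c_n\in C$, $\lambda_{i,n}\ge1$, $w_n^*\in Y_+^*$ and $u_n^*,c_n^*\in X^*$ such that, with $L_n=\sum_i\lambda_{i,n}\varphi_i+w_n^*\circ h$,*
$$\begin{cases}
u_n^*\in\partial L_n(u_n),\quad c_n^*\in N(c_n,C),\\
u_n\to\bar x,\quad c_n\to\bar x,\quad u_n^*+c_n^*\to0,\\
L_n(u_n)-\langle u_n^*,u_n-\bar x\rangle\to0,\quad\langle c_n^*,c_n-\bar x\rangle\to0.
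\end{cases}\tag{14}$$
*The equivalence remains true if one also requires $h(u_n)$ to converge to $h(\bar x)$*

*i) weakly, when $Y_+$ is normal;*

*ii) in norm, when $Y_+$ has a bounded base, or when $Y_+$ is normal and $\operatorname{dom}h$ has nonempty relative interior;*

*iii) in measure, when $Y=L^q(\mu)$ is as in Section 4 and (A) holds.*

*Proof.* (⟸) Let $x$ be feasible with $\varphi_i(x)\le0$ for all $i$. Then
$$\sum_i\varphi_i(x)\ge L_n(x)\ge L_n(u_n)+\langle u_n^*,x-u_n\rangle+\langle c_n^*,x-c_n\rangle.$$
The right side tends to zero by (14). Hence $\bar x$ is efficient.

(⟹) As in [9], order $Y\times\mathbb R^p$ by $K=Y_+\times\mathbb R_+^p$ and use the convex epi-closed mapping $H=(h,\varphi_1,\dots,\varphi_p)$. The function
$$G(y,\alpha)=2\sum_i\alpha_i+\delta_{-K}(y,\alpha)$$
is sublinear, lower semicontinuous and nondecreasing. Efficiency gives $0\in\partial(\delta_C+G\circ H)(\bar x)$.

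Take a certificate for this inclusion. Denote its subgradients of $\delta_C$ by $c_n^*\in N(c_n,C)$, its subgradients of $G$ by $(y_n^*,\gamma_n)$, and its multipliers by $(w_n^*,\lambda_n)$. We have $\gamma_{i,n}\ge2$ and $\gamma_n-\lambda_n\to0$. So $\lambda_{i,n}\ge1$ after discarding finitely many terms.

By positive homogeneity of $G$, the fourth line of (2) reduces to $\langle y_n^*,h(\bar x)\rangle\to0$. Hence $L_n(\bar x)=\langle w_n^*,h(\bar x)\rangle\to0$. The other lines of (2) now give (14).

For i) and ii), use a lifted certificate and apply Proposition 3.1 to $h$. For iii), identify $Y\times\mathbb R^p$ with the Lebesgue space obtained by adding $p$ atoms of mass one to $T$. Condition (A) is preserved, so Proposition 4.2 applies to $H$. □

The next result shows that these restrictions are needed even for linear objectives.

**Theorem 5.2.** *Let $p\ge1$, and let $X$, $Y$, $Y_+$ be as in Section 2. In each case below there is a problem (P), with $C=X$, linear numerators and denominators equal to one, that has an efficient solution $\bar x$ for which no sequences satisfying (14) give the stated convergence of $h(u_n)$ to $h(\bar x)$:*

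*i) weak convergence, if $Y_+$ is not normal;*

*ii) norm convergence, if $Y_+$ has no bounded base and $\dim X=\infty$;*

*iii) convergence in measure, if $Y=L^q(\mu)$ is as in Section 4, (A) fails and $\dim X=\infty$.*

*Proof.* Take the appropriate test pair $(h,x^*)$ from Proposition 3.2, 3.3 or 4.3. In case ii), use Proposition 3.2 if the cone is not normal. Put $f_i=-x^*$ and $g_i=1$. The numerators are nonnegative on the feasible set, so $\bar x=0$ is efficient and $\varphi_i=-x^*$.

In (14) we have $c_n^*=0$ and $u_n^*\to0$. With $m_n=\sum_i\lambda_{i,n}\ge1$,
$$x^*+u_n^*/m_n\in\partial\big((w_n^*/m_n)\circ h\big)(u_n).$$
Thus $(u_n)$ is critical, and the chosen proposition applies. □

The following problem shows that in $\ell_2$ uniform convergence depends on the choice of the sequences, while norm convergence may be impossible.

**Example.** Let $X=\mathbb R\times\ell_2$, $Y=\ell_2$, $Y_+=\ell_2^+$ and $C=\mathbb R\times\{0\}$. Put $Jz=(4^{-k}z_k)_{k\ge1}$ and
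$$h(s,Jz)=z\quad\text{if }\|z\|_2\le1\text{ and }\sum_k2^{-k}z_k\le s,$$
with $h=+\infty_Y$ elsewhere. This mapping is affine and norm-to-weak continuous on its closed convex domain. Consider
$$(\mathrm Q)\qquad\inf_{\substack{(s,x)\in C\\ h(s,x)\le0}}\Big\{s,\ \frac s{1+s}\Big\}.$$
The feasible set is $\mathbb R_+\times\{0\}$, the origin is efficient, and $\varphi_1=\varphi_2=s$.

Let $\zeta\in\ell_2^+$ satisfy $\zeta_k=2^{-k}$ for all large $k$. Put
$$z=-\frac{\zeta}{\|\zeta\|_2},\qquad u=\Big(\sum_k2^{-k}z_k,\ Jz\Big),\qquad u^*=\Big(0,\ \big(2\cdot4^k(2^{-k}-\zeta_k)\big)_k\Big).$$
Take $\lambda_1=\lambda_2=1$, $w^*=0$, $c=0$ and $c^*=-u^*$. For $x'=(s',Jz')\in\operatorname{dom}h$,
$$2s'-\langle u^*,x'\rangle\ge2\langle\zeta,z'\rangle\ge-2\|\zeta\|_2,$$
with equality at $u$. So (14) holds for any such vectors $\zeta^n\to0$ whose first $n$ coordinates vanish. Compare two choices of the coordinates $k>n$:

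- If $\zeta_k^n=2^{-k}$, then $\|h(u_n)\|_\infty=\sqrt3/2$ for all $n$, although $v_n=0$ serves as an auxiliary sequence.
- If $\zeta_k^n=\min\{2^{-k},4^{-n}\}$, then $\|h(u_n)\|_\infty\le n^{-1/2}$, in agreement with Theorem 5.1 iii).

Finally, consider any sequences satisfying (14), and suppose that $\|h(u_n)\|_2<1$. Test the inclusion $u_n^*\in\partial L_n(u_n)$ in the direction $-(2^{-k},4^{-k}e_k)$ and let $k\to\infty$. This shows that the first component of $u_n^*$ is at least $2$. The first component of $c_n^*$ is zero, and $u_n^*+c_n^*\to0$. Hence $\|h(u_n)\|_2=1$ for all large $n$.
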